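# Round Trips: The Exact Cost of Lookup in Bounded-Gain Sparse Transformers with Attention Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention diffusion lets a sparse layer read along paths of $K$ hops, so $L$ layers of degree $\Delta$ can see $\Delta^{KL}$ tokens. We determine what this achieves on a task that one full-attention head solves: each of $n$ tokens looks up the value at a position of its choice, with uniformly random queries and values. We consider input-independent patterns, and networks in which the number of heads and the gain (the Lipschitz constants of the local maps and the size of the values) are $n^{o(1)}$. For fixed depth and fixed diffusion weights with finite second moment, we prove that $n^{1+1/a+o(1)}$ attention edges are necessary and sufficient, where
$$a=\left\lfloor \frac{K(L+1)}{K+1}\right\rfloor .$$
With polynomially fewer edges, no such network asymptotically beats the zero predictor. The lower bound needs no complexity conjecture and no restriction on width or precision, and it allows global tokens. Axial patterns and expanders attain it. When gain, heads and typical hop length are polylogarithmic, the degree is superpolylogarithmic but $n^{o(1)}$, and at most $n^{1-\Omega(1)}$ tokens are global, diffusion reduces the optimal depth by a factor tending to two and by no more.

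## 1 Introduction

A full-attention head lets every token choose, from its own content, which other token to read. Sparse Transformers give up this choice to avoid quadratic cost, and rely on depth to connect distant tokens. Diffuser (Feng et al. 2023) propagates values for several hops inside each layer, with the aim of recovering the expressiveness of full attention from a sparse pattern in fewer layers. Three difficulties have left open how far that aim can be met.

**Universality gives no price.** Sparse Transformers are universal approximators with or without diffusion (Yun et al. 2020; Zaheer et al. 2020; Feng et al. 2023). These constructions pack the sequence into single real numbers using very large weights. They do not compare architectures of moderate size.

**Seeing is not addressing.** An expander approximates the *uniform* attention matrix and gives a large receptive field. A query, however, must select one position. A diffusion walk forgets the query after its first hop, because later hops use the attention rows of other tokens.

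**Expanders have no bottleneck.** The usual lower bounds find a token that is out of reach or a cut that is too narrow. Diffusion on an expander has neither. Moreover, a deep network can use its early layers to reprogram the walks of its later layers.

**Proposed work.** We find the exact trade-off among degree, depth and hops for lookup in networks of bounded gain. Up to a factor depending on the gain, heads and hop scale per layer, the number of positions that a typical query can address is $\Delta^a$, where
$$a=a(L,K)=\left\lfloor \frac{K(L+1)}{K+1}\right\rfloor,\qquad a(L,\infty)=L. \tag{1}$$
The formula describes a round trip. The request advances by one freely chosen hop per layer, however large $K$ is. The reply returns at $K$ hops per layer. Theorem 1 shows that no bounded-gain network does substantially better, and Theorem 2 carries out this schedule.

| | $L=1$ | $L=2$ | $L=3$ | $L=4$ | $L=12$ |
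|---|---|---|---|---|---|
| $K=1$ (no diffusion) | $2$ | $2$ | $3/2$ | $3/2$ | $7/6$ |
| $K=2$ | $2$ | $3/2$ | $3/2$ | $4/3$ | $9/8$ |
| $K=5$ | $2$ | $3/2$ | $4/3$ | $5/4$ | $11/10$ |
| $K=\infty$ | $2$ | $3/2$ | $4/3$ | $5/4$ | $13/12$ |

*Table 1: Exponent of $n$ in the optimal number of edges, for fixed diffusion weights and with gain and heads $n^{o(1)}$.*

In this regime diffusion gives a provable polynomial saving, for instance from $n^2$ to $n^{3/2}$ edges at depth two. On the other hand, a single diffusion layer needs an almost dense pattern, and hops beyond $K=L$ do not change the exponent.

## 2 Related Work

**Efficient Transformers.** Fixed patterns include strided, axial, windowed and random attention (Child et al. 2019; Ho et al. 2019; Beltagy et al. 2020; Zaheer et al. 2020). Zaheer et al. (2020), Alman and Song (2023) and Haverbeck et al. (2026) prove hardness results for general attention under fine-grained conjectures. These do not apply to lookup, which has a near-linear-time algorithm.

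Lookup and recall are standard tests of efficient models (Bhattamishra et al. 2024; Arora et al. 2024). Arora et al. prove depth bounds of order $\log\log n$ for gated convolutions. Sanford, Hsu and Telgarsky (2024) treat windowed patterns with global tokens through communication complexity, and Ye et al. (2026) treat one block-sparse layer.

The closest multi-layer result is due to Ding (2026). It shows that top-$k$ attention with small states needs $k\ge n^{1/(L-1)-o(1)}$ for Andreev's function, which two full layers compute. That model allows input-dependent patterns and arbitrary gain, and lookup is free in it, so the two results are incomparable. Ding also observes that substantially stronger bounds without architectural restrictions meet open problems on threshold circuits. Our restriction is the gain. Under it we obtain tight bounds even when every layer has a global receptive field.

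**Diffusion on Graphs.** Attention diffusion descends from PageRank propagation (Klicpera et al. 2019) and multi-hop graph attention (Wang et al. 2021). Bounding a Jacobian by a random walk is familiar from Xu et al. (2018) and from work on over-squashing (Topping et al. 2022). Those bounds concern a given propagation matrix. Here the matrix depends on the query, and the main task is to limit that dependence.

Tracking the effect of one changed input goes back to Cook, Dwork and Reischuk (1986), and Hahn (2020) applied the idea to attention. Our construction adapts classical circuit switching and digit-fixing routes (Valiant and Brebner 1981).

## 3 Lookup with Multi-hop Attention

### 3.1 Preliminaries

Let $n=2^b$ with $b\ge2$. Give the tokens $u\in[n]$ distinct position codes $p_u\in\{\pm1\}^b$. An unmarked norm is the maximum norm, inequalities between vectors or matrices are entrywise, and $x_+=\max(x,0)$.

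**Lookup.** Token $u$ receives a query $q_u\in[-1,1]^b$ and a value $v_u\in[-1,1]$. All coordinates are independent and uniform. Let $J_i$ be the token whose code is $\operatorname{sign}(q_i)$. The error of outputs $y_1,\dots,y_n$ is
$$\mathrm{err}=\frac1n\sum_i\mathbb E\,|y_i-v_{J_i}|.$$
The zero predictor has error $1/2$.

**Full attention.** One dense head with scores $\beta\langle q_i,p_j\rangle$ gives token $J_i$ the weight $\prod_t(1+e^{-2\beta|q_{it}|})^{-1}$. The mean of this weight is at least $1-b/(2\beta)$, so the head has error at most $b/\beta$. For $\beta\gg b$, lookup is therefore the problem of approximating this head in $L^1$ on a cube.

**Sparse patterns.** A pattern gives each token a set $N(u)\ni u$ of tokens it may attend to. It is independent of the input and has $M=\sum_u|N(u)|$ edges. It has *type* $(\Delta,g)$, with $\Delta\ge1$, if at most $g$ tokens have $|N(u)|>\Delta$. We call these tokens *global* and the others *ordinary*.

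### 3.2 Attention Diffusion

Fix a probability distribution $(\theta_k)_{k\ge0}$ with $\theta_0<1$. Define
$$K=\sup\{k:\theta_k>0\},\qquad \rho_k=\sum_{m\ge k}\theta_m,\qquad \kappa=\sum_k(k+1)^2\theta_k .$$
We call $\kappa$ the *hop scale* and assume it is finite. Plain attention has $\theta_1=1$. Running $K$ steps of Personalized PageRank (PPR) with teleport probability $\alpha$ gives $\rho_k=(1-\alpha)^k$ for $k\le K$, and $\kappa\le\min\{(K+1)^2,2/\alpha^2\}$. Exact PPR is the case $K=\infty$.

### 3.3 Model Architecture

**Definition 1.** A *Diffuser* with $L$ layers and $H$ heads starts from $x_u^0=(q_u,v_u)$. Head $h$ of layer $\ell$ computes
$$s_{uw}=\sigma^{\ell h}_{uw}(x_u^{\ell-1},x_w^{\ell-1}),\qquad V_u=\psi^{\ell h}_u(x_u^{\ell-1}),\qquad Z^{\ell h}=\sum_k\theta_k(A^{\ell h})^kV,$$
where row $A^{\ell h}_u$ is the softmax of $(s_{uw})_{w\in N(u)}$. The new state is
$$x_u^\ell=\Phi_u^\ell\big(x_u^{\ell-1},Z_u^{\ell1},\dots,Z_u^{\ell H}\big),$$
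and the output is $y_u=x_u^L\in\mathbb R$. The network has *gain* $\Lambda\ge1$ if all the maps $\sigma,\psi,\Phi$ are $\Lambda$-Lipschitz and $\|\psi\|\le\Lambda$.

The maps are otherwise arbitrary, and hidden states may have any finite dimension. The definition covers the usual block with dot-product scores, residual connections, a feed-forward network and layer normalization. After clipping the arguments to their range, its gain is polynomial in the width, the bounds on weights and activations, and the inverse of the normalization stabilizer.

## 4 Theoretical Expressive Power of Attention Diffusion

We first limit what any Diffuser can address, then give a matching construction and combine the two.

### 4.1 Diffuser as an Addressing Mechanism

**Theorem 1.** *Consider a Diffuser with $L$ layers, $H$ heads and gain $\Lambda$ on a pattern of type $(\Delta,g)$. Put $\Gamma=6\Lambda^3H\kappa$ and $a=a(L,K)$. Then*
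$$\mathrm{err}\ \ge\ \frac12-\Gamma^{4L}\,\frac{\Delta^a+bg}{n}.$$
*More generally, let $J_i=J(q_i)$ for any measurable map $J$ that takes each value with probability at most $\pi$. Then $\mathrm{err}\ge\frac12-\Gamma^{4L}(\pi\Delta^a+bg/n)$.*

The general form applies to any keys whose maximum-score choices are spread out, even if the network knows the keys in advance.

The proof is in Appendix A. Success requires a certain random walk, run backwards through the layers, to end at the requested position. We resample one query and cover most of the law of this walk by a measure that does not depend on the new query. Attention rows changed in layer $\ell$ contribute mass about $\Delta^\ell$ to this measure. The layers after layer $a$ take at most $K(L-a)$ steps, so they contribute at most $\Delta^{K(L-a)}$. Formula (1) balances the two contributions.

### 4.2 Diffuser as a Switching Network

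**Definition 2.** An *$(a,\lambda,\delta)$-route system* assigns to some ordered pairs $(i,j)$ a route $i=u_0,u_1,\dots,u_a=j$ along edges present in both directions, such that:

1. every token lies on at most $\lambda n$ routes;
2. at least $(1-\delta)n^2$ routes are *simple*, meaning that they have $a+1$ distinct vertices.

**Theorem 2.** *Let $0<\delta<1$ and suppose that the pattern has an $(a,\lambda,\delta)$-route system. Then some Diffuser on it has error at most $7\delta$, with*
$$a-1+\lceil a/K\rceil\ \text{ layers and }\ \lceil(a+1)\lambda/\delta\rceil\ \text{ heads},$$
*where $\lceil a/\infty\rceil$ means $1$. Its gain is polynomial in $a$, $b$, $1/\delta$, $\log\kappa$ and $1/\rho_{\min(a,K)}$.*

For $a=a(L,K)$ this depth is at most $L$, because $a\le K(L+1-a)$. The proof is in Appendix B.

**Proposition 3.**

1. *For $a\le b$, the $a$-dimensional axial pattern has degree at most $2an^{1/a}$ and an $(a,\,a+1,\,2an^{-1/a})$-route system.*
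2. *Suppose a pattern contains a $D$-regular undirected graph whose nontrivial adjacency eigenvalues have modulus at most $C\sqrt D$. Then it has an $(a,\lambda,\delta)$-route system with*
$$\lambda=(a+1)D^a/n,\qquad \delta=n(C^2/D)^a+a^2D^{a-1}/n .$$

The proof is in Appendix C. On the axial pattern, the construction uses only dot-product scores, positional encodings and constant-depth ReLU networks.

For fixed $a\ge2$ and $C$, taking $D$ to be a large constant times $n^{1/a}$ makes $\delta$ small and $\lambda$ bounded. Random regular graphs of these degrees satisfy the eigenvalue condition with high probability (Cook, Goldstein and Johnson 2018). Random regular attention therefore attains the optimal exponent.

### 4.3 The Exact Trade-off

**Corollary 4 (edges).** *Fix $L$, $\theta$, $c>0$ and $0<\epsilon<1/2$, and let $a=a(L,K)$.*

1. *If $\Lambda H=n^{o(1)}$ and $M\le n^{1+1/a-c}$, then $\mathrm{err}\ge1/2-o(1)$ on every pattern.*
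2. *For large $n$, error at most $\epsilon$ is attained with $M=O(n^{1+1/a})$, $H=O(1)$ and $\Lambda=(\log n)^{O(1)}$.*

**Proof.** Since $M\ge n$, we may assume $c\le1/a$. Put $\Delta=n^{1/a-c/2}$. At most $M/\Delta\le n^{1-c/2}$ tokens are global, and $\Delta^a\le n^{1-c/2}$. Theorem 1 gives part 1. For part 2, apply Theorem 2 to the axial pattern with $\delta=\epsilon/7$. ∎

**Corollary 5 (depth).** *Fix $0<c<1$ and $0<\epsilon<1/2$. Let $\theta$ be fixed with finite $K$, or be exact PPR with $\alpha=1/b$. Allow all patterns of type $(\Delta,n^{1-c})$ and all networks with $\Lambda H\kappa\le b^C$, for a sufficiently large constant $C$. Let $L^*$ be the least depth that achieves error $\epsilon$.*

1. *If $b^{\omega(1)}\le\Delta\le n^{o(1)}$, then*
$$L^*=\Big(1+\frac1K+o(1)\Big)\frac{\log n}{\log\Delta}.$$
*Every other $\theta$ within the budget needs depth at least $(1-o(1))\log n/\log\Delta$.*
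2. *If $b^3\le\Delta\le b^{O(1)}$, then $L^*=\Theta(\log n/\log\log n)$. The lower bound holds for every $\theta$ within the budget.*

**Proof.** In part 1, a depth $L=O(\log n/\log\Delta)$ gives $\Gamma^{4L}=n^{o(1)}$. Theorem 1 then forces $\Delta^a\ge n^{1-o(1)}$, and (1) gives both lower bounds. In part 2, Theorem 1 forces $(\Gamma^4\Delta)^L\ge n^{\Omega(1)}$.

For the upper bounds, take the axial pattern with $a=\lceil b/\log_2(\Delta/(2b))\rceil$. Its degree is at most $\Delta$. Also $n^{1/a}=(\Delta/(2b))^{1-o(1)}$, so $2an^{-1/a}\to0$. In the PPR case $\rho_a\ge1/4$. Apply Theorem 2 with $\delta=\epsilon/7$. ∎

In a causal pattern the request cannot travel toward its target, so the benefit of depth disappears.

**Proposition 6.** *If $N(u)\subseteq\{1,\dots,u\}$ for all $u$, then $\mathrm{err}\ge\frac12-\Gamma^{2L}M/n^2$.*

Dense causal attention can answer the half of the queries that point backwards. When $\Gamma^L=n^{o(1)}$, a causal Diffuser needs $n^{2-o(1)}$ edges to gain any constant advantage over the zero predictor.

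**Why the gain must be bounded.** Take a star pattern with constant scores, $\theta_2=1$ and $V_u=v_ue_u\in\mathbb R^n$. Every entry of $A^2$ is a known number of size at least $1/(2n)$. After one layer, each token can recover any value using gain $O(n)$. So Theorem 1 would be false without its dependence on the gain.

## 5 Conclusion

For fixed patterns and bounded gain, diffusion accelerates the reply to a lookup but not the request. This determines the optimal edge exponent at every fixed depth and for every number of hops.

The results are asymptotic and give no numerical constraint at the sequence lengths tested by Feng et al. They also do not conflict with their universality construction, which uses very large weights and more than $n$ hops. We leave open whether the same law holds for narrow networks with large polynomial gain or hop scale.

# Appendix

## A Diffuser as an Addressing Mechanism

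We may assume that the maps $\sigma,\psi,\Phi$ are smooth. Convolving them with a narrow smooth probability density preserves the gain and changes the outputs by a uniformly small amount. The diffusion series can be differentiated termwise because $\kappa<\infty$.

**Lemma 7.** *Let $P$ and $P'$ be the softmax vectors of scores $s$ and $s+\delta$. Then:*

- *(a) every directional derivative satisfies $\|\partial P\|_1\le2\sum_wP_w|\partial s_w|$;*
- *(b) $\|P'-P\|_1\le2\max_w|\delta_w|$;*
- *(c) $(P'_w-P_w)_+\le P'_w\big(|\delta_w|+\sum_{w'}P_{w'}|\delta_{w'}|\big)$.*

**Proof.** Part (a) follows from $\partial P_w=P_w(\partial s_w-\langle P,\partial s\rangle)$, and integrating it gives (b). For (c), Jensen's inequality gives
$$\frac{P_w}{P'_w}=e^{-\delta_w}\sum_{w'}P_{w'}e^{\delta_{w'}}\ge e^{-\delta_w+\langle P,\delta\rangle}\ge1-|\delta_w|-\langle P,|\delta|\rangle .\qquad∎$$

### Proof of Theorem 1

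Put $z=\sum_k\rho_k$, so that $1\le z\le\kappa$. At each input define
$$G^{\ell h}=\sum_k\rho_k(A^{\ell h})^k,\qquad W_\ell=\frac1{Hz}\sum_hG^{\ell h}.$$
Then $G^{\ell h}\ge I$, and $W_\ell$ is row-stochastic.

#### Step 1: Reducing success to a hitting probability

Let $\partial$ be the derivative in one input coordinate of token $j$, and put $\xi^\ell_u=\|\partial x_u^\ell\|$. We claim that
$$\|\partial A_u^{\ell h}\|_1\le2\Lambda\big((I+A^{\ell h})\xi^{\ell-1}\big)_u,\qquad \xi^\ell\le\Gamma^\ell\,W_\ell\cdots W_1e_j. \tag{2}$$
Write $\xi=\xi^{\ell-1}$. The first bound follows from Lemma 7(a) and $|\partial s_{uw}|\le\Lambda(\xi_u+\xi_w)$. For the second, each head satisfies
$$\partial Z=\sum_k\theta_kA^k\,\partial V+\sum_k\theta_k\sum_{m<k}A^m(\partial A)A^{k-1-m}V .$$
Every row of $A^{k-1-m}V$ has norm at most $\Lambda$. The vector of row norms of $\partial Z$ is therefore at most
$$\Lambda G\xi+2\Lambda^2\sum_m\rho_{m+1}A^m(I+A)\xi\le5\Lambda^2G\xi .$$
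Hence $\xi^\ell\le5\Lambda^3\sum_hG^{\ell h}\xi\le\Gamma W_\ell\xi$, which proves (2).

We have $|y-v|\ge|v|-y\operatorname{sign}v$. Integration by parts gives
$$\int_{-1}^1y(v)\operatorname{sign}(v)\,dv=\int_{-1}^1(1-|v|)\,y'(v)\,dv .$$
Condition on the queries and apply these two facts to the variable $v_{J_i}$. With $i$ uniform in $[n]$, we obtain
$$\frac12-\mathrm{err}\le\mathbb E\left|\frac{\partial y_i}{\partial v_{J_i}}\right|\le\Gamma^L\,\mathbb E\,(W_L\cdots W_1)_{iJ_i}. \tag{3}$$

#### Step 2: Bounding the effect of one query

Draw $i$ and the input $X$ independently. Obtain $X'$ from $X$ by resampling $q_i$, and mark quantities computed at $X'$ with a prime. The pair $(i,X')$ has the same law as $(i,X)$, and the new target $J_i'$ is independent of $(i,X)$. Define
$$d_u^\ell=\|x_u'^{\,\ell}-x_u^\ell\|,\qquad \eta=\sum_{\ell,h}\ \sum_{u\text{ global}}\|A_u'^{\,\ell h}-A_u^{\ell h}\|_1 .$$

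**Lemma 8.** $\mathbb E\,\eta\le\Gamma^Lbg/n$.

**Proof.** Let $F$ be a $C^1$ map from $[-1,1]$ to a normed space, and let $s,s'$ be independent and uniform. Any given point lies between $s$ and $s'$ with probability at most $1/2$. Hence $\mathbb E\|F(s)-F(s')\|\le\mathbb E\|\partial F(s)\|$.

Resample the $b$ coordinates of $q_i$ one at a time and use (2). For every row $u$,
$$\mathbb E\|A_u'^{\,\ell h}-A_u^{\ell h}\|_1\le\frac{2\Lambda b\,\Gamma^{\ell-1}}n\,\mathbb E\big((I+A^{\ell h})W_{\ell-1}\cdots W_1\mathbf 1\big)_u=\frac{4\Lambda b\,\Gamma^{\ell-1}}n .$$
Sum over $\ell$, $h$ and global $u$, using $4\Lambda H\le\frac23\Gamma$ and $\sum_{\ell\le L}\Gamma^{\ell-1}\le\frac65\Gamma^{L-1}$. ∎

Let $B_{uw}=1$ if $u$ is ordinary and $w\in N(u)$, and let $B_{uw}=0$ otherwise. Define the nonnegative vectors
$$f^{0,i}=2e_i,\qquad f^{\ell,i}=\Lambda^2H\kappa\,W_\ell\,(I+2\Lambda B)\,f^{\ell-1,i}.$$
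They depend only on $(i,X)$, and not on the new query.

**Lemma 9.** *For $0\le\ell\le L$,*
$$d^\ell\le f^{\ell,i}+\Gamma^\ell\eta\,\mathbf 1,\qquad \sum_{i=1}^nf^{\ell,i}\le2(\Gamma\Delta)^\ell\,\mathbf 1 .$$

**Proof.** The matrix in the recursion does not depend on $i$ and has row sums at most $\Gamma\Delta$. This gives the second bound.

The first bound holds for $\ell=0$. Suppose $d\le f+\varepsilon\mathbf 1$, where $d=d^{\ell-1}$, $f=f^{\ell-1,i}$ and $\varepsilon=\Gamma^{\ell-1}\eta$. For a head of layer $\ell$, let $r_u=\|A'_u-A_u\|_1$. If $u$ is ordinary, Lemma 7(b) gives $r_u\le2\Lambda\max_{w\in N(u)}d_w$. If $u$ is global, then $r_u\le\eta\le\varepsilon$. Thus $r\le2\Lambda(Bf+\varepsilon\mathbf 1)$.

Now telescope, keeping the *old* matrix on the left:
$$Z'-Z=\sum_k\theta_kA^k(V'-V)+\sum_k\theta_k\sum_{m<k}A^m(A'-A)A'^{\,k-1-m}V' .$$
The vector of row norms is at most $\Lambda G(d+r)$. Therefore
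$$d^\ell\le\Lambda^2\sum_hG^{\ell h}\big((I+2\Lambda B)f+3\Lambda\varepsilon\mathbf 1\big)\le f^{\ell,i}+\Gamma\varepsilon\mathbf 1 .\qquad∎$$

Each layer contributes only one factor $B$, whatever the number of hops. This is the precise sense in which diffusion does not accelerate the request.

#### Step 3: Covering the backward walk

Draw a *schedule*, independently of everything else. Independently for each layer $\ell$, it contains a uniform head $h_\ell$ and a length $k_\ell$ with $\Pr[k_\ell=k]=\rho_k/z$. Then $W_L\cdots W_1$ is the mean over schedules of
$$(A^{Lh_L})^{k_L}\cdots(A^{1h_1})^{k_1}.$$
Write this product as $A_{(1)}\cdots A_{(T)}$, with $T=\sum_\ell k_\ell$. Since $\sum_kk\rho_k\le\kappa$,
$$\mathbb E\,T\le L\kappa\le\Gamma^L/6 .$$
Let $\mu_t=e_i^\top A'_{(1)}\cdots A'_{(t)}$. The last expectation in (3) equals $\mathbb E\,\mu_T(J_i')$.

Call step $t$ *upper* if it belongs to a layer $\ell>a$, and *lower* otherwise. The upper steps come first, and there are at most $a$ of them. Indeed there are none if $K=\infty$, and otherwise $(a+1)(K+1)>K(L+1)$ gives $K(L-a)\le a$.

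Define nonnegative row vectors $\nu_t$, starting from $\nu_0=e_i^\top$. Write $A=A_{(t)}$.

- At an upper step, set $\nu_t=\nu_{t-1}\hat A$. Here $\hat A$ has the ordinary rows of $B$ and the global rows of $A$.
- At a lower step in layer $\ell$, put $f=f^{\ell-1,i}$ and set
$$\nu_t=\nu_{t-1}A+\phi_t,\qquad \phi_t=\Lambda\big(f^\top+(2f+Af)^\top B\big).$$

These vectors depend only on $i$, $X$ and the schedule.

**Lemma 10.** $\|(\mu_t-\nu_t)_+\|_1\le t\,\Gamma^L\eta$.

**Proof.** Write $\mu_{t-1}=\mu^{\rm in}+\mu^{\rm out}$, where $\mu^{\rm in}=\min(\mu_{t-1},\nu_{t-1})$ and $\mu^{\rm out}=(\mu_{t-1}-\nu_{t-1})_+$. It suffices to show that the uncovered mass grows by at most $\Gamma^L\eta$ in each step.

At an upper step, $A'\le\hat A+E$ for some $E\ge0$ with row sums at most $\eta$. Hence
$$\mu_t\le\nu_t+\mu^{\rm in}E+\mu^{\rm out}A',$$
and the uncovered mass grows by at most $\eta$.

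At a lower step,
$$\mu_t\le\nu_{t-1}A+\mu^{\rm out}A+\mu_{t-1}(A'-A)_+ .$$
For ordinary $u$, Lemmas 7(c) and 9 give
$$(A'_{uw}-A_{uw})_+\le\Lambda A'_{uw}\big(f_w+(2f+Af)_u+4\Gamma^{\ell-1}\eta\big).$$
Multiply by $\mu_{t-1}(u)$ and sum over ordinary $u$. We have $\sum_u\mu_{t-1}(u)A'_{uw}\le1$, and $\mu_{t-1}(u)A'_{uw}\le B_{uw}$ for these $u$. So the first two terms contribute at most $\phi_t(w)$. The third term has mass $4\Lambda\Gamma^{\ell-1}\eta$ in each ordinary row, and each global row of $(A'-A)_+$ has mass at most $\eta$. Since $\mu_{t-1}$ is a probability vector, these remainders have total mass at most $\Gamma^L\eta$. ∎

#### Step 4: Measuring the cover

Each upper step multiplies $\|\nu_t\|_1$ by at most $\Delta$, and each lower step adds $\|\phi_t\|_1$. Fix $X$ and the schedule, and average over $i$. By Lemma 9, the averages of $\mathbf 1^\top f$ and $\mathbf 1^\top Af$ are both at most $2(\Gamma\Delta)^{\ell-1}$. Since $\ell\le a$, the average of $\|\phi_t\|_1$ is at most
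$$2\Lambda(1+3\Delta)(\Gamma\Delta)^{\ell-1}\le2\Gamma^L\Delta^a .$$
Consequently,
$$\mathbb E\|\nu_T\|_1\le\Delta^a\big(1+2\Gamma^L\,\mathbb E\,T\big)\le\Gamma^{2L}\Delta^a .$$

The target $J_i'$ is independent of $\nu_T$, and $T$ is independent of $\eta$. Lemmas 8 and 10 give
$$\mathbb E\,\mu_T(J_i')\le\pi\,\mathbb E\|\nu_T\|_1+\Gamma^L\,\mathbb E\,T\;\mathbb E\,\eta\le\pi\,\Gamma^{2L}\Delta^a+\Gamma^{3L}bg/n .$$
Substituting into (3) proves the general statement. Lookup is the case $\pi=1/n$. ∎

### Proof of Proposition 6

Use the walk of Step 3. It visits only tokens $u\le i$, and the attention rows of tokens $u<i$ do not depend on $q_i$. Hence $\mu_t\le\nu_t$ if we now define $\nu_0=e_i^\top$ and $\nu_t=\nu_{t-1}A_{(t)}+\mathbf 1_{N(i)}^\top$. Since $\|\nu_T\|_1=1+T|N(i)|$ and $M\ge n$,
$$\mathbb E\,\mu_T(J_i')\le\frac{1+L\kappa M/n}{n}\le\frac{\Gamma^LM}{n^2}.$$
Apply (3). ∎

## B Diffuser as a Switching Network

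### Proof of Theorem 2

Let $H=\lceil(a+1)\lambda/\delta\rceil$, and set
$$\rho=\rho_{\min(a,K)},\qquad \beta=2\ln\frac{8ab\kappa n}{\delta\rho},\qquad \tau=ne^{-\beta/2},\qquad \zeta=\frac{\kappa\tau}\rho=\frac\delta{8ab}.$$
If one score in a row exceeds all others by at least $\beta/2$, it receives weight at least $1-\tau$. We write $\operatorname{clip}_c$ for coordinatewise truncation to $[-c,c]$. We will repeatedly use that $\langle p_u,p_w\rangle\le b-2$ for $u\ne w$.

#### Step 1: Assigning requests to heads

The *route of $i$* is the route assigned to $(i,J_i)$, if there is one. Its *itinerary* is the list of codes $(p_{u_0},\dots,p_{u_a})$. For a list $R$, write $R[t]$ for block $t$. Define
$$\omega(q)=\Big(1-\sum_{t=1}^b\big(1-b|q_t|/\delta\big)_+\Big)_+ .$$
This function vanishes on the coordinate hyperplanes and equals $1$ with probability at least $1-\delta$.

Assign each token $i$ a head $h(i)$. Call $i$ *served* if:

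- $\omega(q_i)=1$;
- its route exists and is simple;
- its route meets the route of no other token assigned to $h(i)$.

The expected number of other tokens whose routes contain a given vertex is at most $\lambda$. Under a uniformly random assignment, the expected fraction of unserved tokens is therefore at most $2\delta+(a+1)\lambda/H\le3\delta$. Fix an assignment that achieves this bound.

The heads use separate state coordinates, so we describe a single head. Its initial record $R_u^0$ is $\omega(q_u)$ times the itinerary of $u$ if $u$ is assigned to this head and has a route. Otherwise it is zero. This is a $(b^2/\delta)$-Lipschitz function of $q_u$, because the itinerary is constant on each open orthant and $\omega$ vanishes on the boundaries.

#### Step 2: Sending the requests

Each token will store records $R_u^0,\dots,R_u^{a-1}$ and flags
$$\gamma_u^t=\min\Big\{1,\ \big(\langle p_u,R_u^t[t]\rangle-b+2\big)_+\Big\}.$$
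For $t=1,\dots,a-1$, layer $t$ uses $V_u=R_u^{t-1}$ and
$$s_{uw}=\beta\Big(\langle p_u,R_w^{t-1}[t]\rangle+\gamma_w^{t-1}+2b\,\gamma_u^{t-1}\langle p_u,p_w\rangle\Big),\qquad R_u^t=\frac{Z_u-\theta_0V_u}{\rho_1}.$$
By induction, every record is a convex combination of zero and the itineraries assigned to this head. Hence $\gamma_u^t>0$ only if $u$ is vertex $t$ of one of the corresponding routes.

Fix a served token $i$ assigned to this head, with route $u_0,\dots,u_a$. Its route is simple and disjoint from the others, so
$$\gamma_{u_s}^t=0\quad\text{for }s\ne t. \tag{4}$$
Let $c_w^t$ be the coefficient of the itinerary of $i$ in $R_w^t$, as produced by the recursion. We claim that
$$c_{u_t}^t\ge1-t\zeta,\qquad \gamma_{u_t}^t=1\qquad(0\le t<a). \tag{5}$$
The first statement implies the second, since it gives $\langle p_{u_t},R^t_{u_t}[t]\rangle\ge b-2bt\zeta\ge b-\frac14$. It holds for $t=0$. Assume it for $t-1$, and consider two rows of layer $t$.

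*Row $u_{t-1}$.* Its flag is $1$. The last term of the score favors the self-loop by at least $4b\beta$, while the other terms vary by at most $(2b+1)\beta$. So this row puts weight at least $1-\tau$ on $u_{t-1}$.

*Row $u_t$.* Its flag is $0$ by (4), and it gives $u_{t-1}$ a score of at least $\beta(b+\frac34)$. Take any $w\ne u_{t-1}$ and put $c=c_w^{t-1}$. No other itinerary contains $p_{u_t}$, so
$$\langle p_{u_t},R_w^{t-1}[t]\rangle\le b-2(1-c).$$
Block $t-1$ of the itinerary of $i$ is not $p_w$, so $\gamma_w^{t-1}\le2(1-c)$. The score of $w$ is thus at most $\beta b$. This row also puts weight at least $1-\tau$ on $u_{t-1}$.

It follows that $(A^k)_{u_tu_{t-1}}\ge1-k\tau$ for all $k\ge1$. Therefore
$$c_{u_t}^t\ge(1-\kappa\tau/\rho_1)\,c_{u_{t-1}}^{t-1}\ge1-t\zeta,$$
which proves (5).

#### Step 3: Returning the values

Each token keeps a register $y_u$, initially equal to $v_u$. Split $\{0,\dots,a-1\}$ into $\lceil a/K\rceil$ intervals of length at most $\min(a,K)$. Process them from right to left, one per layer. For an interval $S=\{t_0,\dots,t_0+k-1\}$, put $\chi_u=(1-\sum_{t\in S}\gamma_u^t)_+$ and use
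$$s_{uw}=\beta\Big\langle\chi_up_u+\sum_{t\in S}\operatorname{clip}_{\gamma_u^t}\big(R_u^t[t+1]\big),\ p_w\Big\rangle,$$
$$V_u=\operatorname{clip}_{\chi_u}(y_u),\qquad y_u^{\rm new}=\operatorname{clip}_1(Z_u/\rho_k).$$

Consider the served route. For $t\in S$, (4) and (5) show that $u_t$ has value $0$ and that its query is within $1/2$ of $p_{u_{t+1}}$ in every coordinate. It therefore attends to $u_{t+1}$ with weight at least $1-\tau$. The token $u_{t_0+k}$ has $\chi=1$. It exposes its register and attends to itself with weight at least $1-\tau$.

Except with probability $m\tau$, a walk of $m$ steps from $u_{t_0}$ follows the route and stays at $u_{t_0+k}$ once it arrives. It collects that token's register if $m\ge k$, and zero otherwise. Hence
$$|Z_{u_{t_0}}-\rho_k\,y_{u_{t_0+k}}|\le2\kappa\tau .$$
Each layer thus moves the answer $k$ vertices toward $i$ and adds error at most $2\zeta$.

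Finally, token $i$ outputs its register in head $h(i)$. A served token has error at most $2a\zeta\le\delta$, and any other token has error at most $2$. The mean error is at most $7\delta$.

All stored coordinates lie in $[-1,1]$. Clipping the arguments to this range makes the displayed maps globally Lipschitz, with constants polynomial in $a$, $b$, $\beta$, $1/\delta$ and $1/\rho$. ∎

## C Sparse Pattern Analysis

### Proof of Proposition 3

**Axial patterns.** Split the $b$ code coordinates into $a$ groups of size $\lfloor b/a\rfloor$ or $\lceil b/a\rceil$. Join two tokens when their codes agree outside one group. The degree is at most $a2^{\lceil b/a\rceil}\le2an^{1/a}$.

On the route from $i$ to $j$, let $u_t$ take its first $t$ groups from $j$ and the rest from $i$. Each token is vertex $t$ of exactly $n$ routes, so we may take $\lambda=a+1$. A route is simple when its endpoints differ in every group. This fails for a fraction at most $a2^{-\lfloor b/a\rfloor}\le2an^{-1/a}$ of the pairs.

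**Expanders.** The law of an $a$-step random walk from $i$ has squared Euclidean distance at most $(C^2/D)^a$ from the uniform law. Each unreachable vertex contributes $1/n^2$ to this squared distance. So the fraction of unreachable vertices is at most $n(C^2/D)^a$. Choose one walk for each reachable pair.

Every token is vertex $t$ of exactly $D^a$ walks of length $a$, which gives the stated $\lambda$. A walk that is not simple has a step that returns to one of at most $a$ earlier vertices. There are at most $a^2D^{a-1}$ such walks from each starting point, which gives the stated $\delta$. ∎

### Implementation with Standard Blocks

Include $p_u$ and the indicator of $h(u)$ in the positional encoding. All scores in Appendix B are dot products of token-wise features. The flags and clips are constant-depth ReLU networks, and $cp_u=\operatorname{clip}_c(p_u)$ for $0\le c\le1$.

On the axial pattern, each entry of an itinerary is an entry of $p_u$ or of $\operatorname{sign}(q_u)$. Since $\omega(q)\le b|q_t|/\delta$,
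$$\omega(q)\operatorname{sign}(q_t)=\operatorname{clip}_{\omega(q)}(bq_t/\delta).$$
So the initial records are also computed by a constant-depth ReLU embedding. All these token-wise networks have size polynomial in $a$, $b$ and $H$.
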